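# Recovering Lie Group Homomorphisms from Path Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Ghrist asked whether a homomorphism of Lie groups $F:G\to H$ can be recovered from the signature of $F\gamma$, where $\gamma$ is a known path in $G$. We determine how much data this requires when $G$ is simply connected of dimension at least two, and one path must identify every homomorphism of rank at least two. Suppose the Lie algebra of $G$ needs $d$ generators and has abelianization of dimension $b$. The least number of steps in such a time series is exactly $d$ if $b\le 2$, and exactly $\max\{d,2b-1\}$ if $b\ge3$. Every shorter time series fails, even with the full signature, and a generic one of this length succeeds. We also determine the least truncation level for every such group, up to an absolute additive constant. Finally, $O(d)$ steps and $\log_2d+\log_2\log_2d+O(1)$ levels suffice simultaneously. All results concern uniqueness from exact data.

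## 1. Introduction

The *path signature* describes a time series by its iterated integrals. Lee and Ghrist (2020) developed this feature map for time series in a Lie group $G$ and showed that it is equivariant. If $F:G\to H$ is a homomorphism and $\gamma$ is a path in $G$, then
$$S(F\gamma)=F_*S(\gamma).\tag{1}$$
The first open question in their conclusion asks whether $F$ can be recovered from $\gamma$ and $S(F\gamma)$. This question covers several inverse problems.

- If $G=\mathbb R^N$ and $H=\mathbb R^n$, then $F$ is a matrix which mixes $N$ known signals into $n$ channels. These channels are observed without their time stamps.
- If $G=SO(3)^k$ describes the pose of a skeleton, then $F$ may forget some joints, relabel the others, and change their frames.

The main difficulty comes from the kernel of $F$. Consecutive steps of $\gamma$ may become parallel in $H$. They then merge or cancel, and the signature does not record where this happened. In this paper, we find how many steps and how many signature levels are needed to overcome this loss.

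### 1.1 Contributions

Throughout, $G$ is a connected and simply connected real Lie group of dimension $N\ge2$, with Lie algebra $\mathfrak g$. The *rank* of a homomorphism is the dimension of its image.

**Definition 1.** A piecewise $C^1$ path $\gamma$ in $G$ is *identifying at level $M$* if, for every Lie group $H$ and all homomorphisms $F,F':G\to H$ with $\operatorname{rank}F\ge2$,
$$S_M(F\gamma)=S_M(F'\gamma)\quad\Longrightarrow\quad F=F'.$$
Here $S_M$ is the signature truncated at level $M$. The path is *identifying* if this holds with the full signature in place of $S_M$.

Let $d$ be the least number of generators of $\mathfrak g$, and let $b=\dim\mathfrak g/[\mathfrak g,\mathfrak g]$. The rank condition cannot be dropped when $b\ge2$. In that case, some nonzero homomorphism to $\mathbb R$ annihilates the first level of $S(\gamma)$, so it gives the same signature as the trivial homomorphism.

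A *time series with $T$ steps* is a concatenation of the exponential paths $t\mapsto\exp(tv_i)$, where $v=(v_1,\dots,v_T)\in\mathfrak g^T$. Our main result is an exact threshold for $T$.

**Theorem 2.** *Let*
$$\tau=\begin{cases}d&\text{if } b\le2,\\ \max\{d,\,2b-1\}&\text{if } b\ge3.\end{cases}$$
*If $T<\tau$, then no time series with $T$ steps is identifying. If $T\ge\tau$, then a generic one is identifying.*

The truncation level is governed by a different invariant. Let $A$ range over the composition factors of the radical of $\mathfrak g$, viewed as a $\mathfrak g$-module, and let $\rho_A$ be the action on $A$. Put
$$z_A=\dim Z^1(\mathfrak g,A),\qquad r_A=\max\{2,\ \dim A+\dim\rho_A(\mathfrak g)\},$$
where $Z^1$ is the space of cocycles recalled in Section 2.1. Let $\mu\ge1$ be the least integer such that $r_A^\mu/\mu\ge z_A$ for all $A$.

**Theorem 3.** *No path in $G$ is identifying at a level below $\mu-4$. For all sufficiently large $T$, a generic time series with $T$ steps is identifying at level $\mu+9$.*

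The number of steps and the level can also be kept small together.

**Theorem 4.** *There is an integer $M_d=\log_2d+\log_2\log_2d+O(1)$, depending only on $d$, such that some time series in $G$ with $20d+M_d$ steps is identifying at level $M_d$.*

For nilpotent groups, we have $d=b$, and every $A$ has $z_A=d$ and $r_A=2$. For these groups, Theorem 4 is therefore optimal up to a constant factor in the steps and an additive constant in the level. The table lists some special cases of Theorems 2 and 3.

| $G$ | Least number of steps | Least level, up to $O(1)$ |
|---|---|---|
| semisimple | $2$ | $1$ |
| $\mathbb R^N$, $N\ge3$ | $2N-1$ | $\log_2N+\log_2\log_2N$ |
| Heisenberg, dimension $2k+1\ge5$ | $4k-1$ | $\log_2k+\log_2\log_2k$ |
| dilations and translations of $\mathbb R^n$, $n\ge2$ | $n+1$ | $\log_2n+\log_2\log_2n$ |

The positive statements also hold for any connected group with Lie algebra $\mathfrak g$, since a homomorphism is determined by its differential. Simple connectivity is used only in the lower bounds.

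### 1.2 Previous and related work

The uniqueness theorem for signatures is due to Chen (1958), and was extended by Hambly and Lyons (2010). Améndola et al. (2019) began the algebro-geometric study of signature inversion.

The closest work is that of Pfeffer et al. (2019), who consider linear images of a fixed path in $\mathbb R^N$. They prove that *injective* linear maps are determined at level three, both for generic paths and for the axis path with $N$ steps. Schmitz (2025) gives an efficient algorithm for invertible images of the axis path. Theorems 2 and 3 show that allowing kernels raises the number of steps to $2N-1$ for $N\ge3$, and makes the level unbounded. We are not aware of an earlier answer to the question of Lee and Ghrist for non-abelian groups.

The number $2b-1$ is also the threshold in real phase retrieval (Balan et al., 2006), and the first step of Proposition 8 adapts the complement property from that work. A similar doubling occurs in unlabeled and homomorphic sensing (Unnikrishnan et al., 2018; Tsakiris and Peng, 2019), where the unknown distortion is one of finitely many linear maps. Here the distortion is subject to nonlinear collinearity conditions. We borrow the general method of counting dimensions from this literature.

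The use of cocycles to count generators is modelled on finite group theory (Aschbacher and Guralnick, 1984). Raising the rank of an endpoint map by appending steps is classical (Sussmann, 1973). Glazer and Hendel (2018) control all fibres of a product of dominant maps into an algebraic group, using as many factors as the dimension of the group. Proposition 18 needs a number of single steps which is only linear in the desired codimension and the level.

Section 2 collects background. We prove Theorem 2 in Section 3, and Theorems 3 and 4 in Section 4.

### 1.3 Notation

We use the same letter for a homomorphism and its differential. Since $G$ is simply connected, every Lie algebra homomorphism out of $\mathfrak g$ is such a differential. All Lie algebras are finite dimensional.

A property is *generic* if it holds outside a proper real algebraic subset. We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998). In particular, a semialgebraic subset of positive codimension in a vector space lies in a proper algebraic subset. We reserve

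- $T$ for the number of steps, with $[T]=\{1,\dots,T\}$;
- $M$ for the truncation level;
- $v_B=\sum_{i\in B}v_i$ for the sum of the steps in an interval $B\subset[T]$.

## 2. Lie algebras, signatures, and time series

We first recall the Lie theory that we need, and then describe when two time series have the same signature.

### 2.1 A review of Lie algebras

Let $\mathfrak r$ be the radical of $\mathfrak g$. Fix a chain $0=\mathfrak r_0\subset\dots\subset\mathfrak r_s=\mathfrak r$ of ideals of $\mathfrak g$ such that each $A_j=\mathfrak r_j/\mathfrak r_{j-1}$ is an irreducible $\mathfrak g$-module. Each $A_j$ is abelian, since $\mathfrak r$ is solvable.

A *cocycle* with values in a module $A$ is a linear map $c:\mathfrak g\to A$ such that
$$c([x,y])=x\cdot c(y)-y\cdot c(x).$$
Equivalently, $x\mapsto(x,c(x))$ is a homomorphism into $\mathfrak g\ltimes A$. The cocycles form the vector space $Z^1(\mathfrak g,A)$.

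Every real semisimple Lie algebra is generated by two elements (Kuranishi, 1951). Generation is a Zariski open condition, so a generic pair generates. A subset of a nilpotent Lie algebra generates it if and only if it spans the abelianization.

Let $\mathcal L_M(W)$ be the free nilpotent Lie algebra of step $M$ on a vector space $W$. When $\dim W=r$, let $\ell_m(r)$ be the dimension of its degree $m$ part. For $r\ge2$, Witt's formula $\sum_{k\mid m}k\,\ell_k(r)=r^m$ (Reutenauer, 1993) gives the elementary bounds
$$\frac{r^m}{2m}\le\ell_m(r)\le\frac{r^m}{m},\qquad \dim\mathcal L_M(\mathbb R^r)\le\frac{3r^M}{M}.\tag{2}$$
The truncated signature of a path with derivative in $W$ lies in the group $\exp\mathcal L_M(W)$.

### 2.2 Signatures of discrete time series

A *word* is a finite sequence $w=(w_1,\dots,w_T)$ of vectors. Its signature is
$$S(w)=\exp_\otimes(w_1)\otimes\cdots\otimes\exp_\otimes(w_T).$$
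If $\gamma$ has steps $v$, then $S(F\gamma)=S(Fv)$, where $F$ is applied to each entry. Applying one linear map to two words preserves equality of their signatures.

The signature is unchanged if we delete a zero entry, or replace two adjacent linearly dependent entries by their sum. A word is *reduced* if neither move is possible. For piecewise linear paths, the uniqueness theorem takes the following form.

**Theorem 5 (Chen, 1958).** *Two words have the same signature if and only if they reduce to the same reduced word.*

For a line $\Lambda$ through the origin, let $w(\Lambda)$ be the sum of the entries of $w$ which lie on $\Lambda$. We call $\Lambda$ *active* if $w(\Lambda)\ne0$. Two words are *balanced*, written $w\approx w'$, if $w(\Lambda)=w'(\Lambda)$ for every $\Lambda$. Both moves preserve these sums, which gives the following.

**Corollary 6.** *If $S(w)=S(w')$, then $w\approx w'$.*

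## 3. The number of steps

In this section, we prove Theorem 2. We begin with two obstructions which apply to every time series. We then show that generic time series meet no other obstruction, first in Euclidean space and then in $G$.

### 3.1 Two lower bounds

**Proposition 7.** *If $T<d$, then no $v\in\mathfrak g^T$ is identifying.*

*Proof.* We find two distinct injective homomorphisms which agree on all steps.

Suppose $T=1$, which also covers $T=0$. Some automorphism other than the identity fixes $v_1$. If $v_1$ is not central, take $e^{t\operatorname{ad}v_1}$ for small $t\neq0$. If $v_1$ is central and $\mathfrak g$ is not abelian, take any nontrivial inner automorphism. If $\mathfrak g$ is abelian, take a suitable linear automorphism, using $N\ge2$.

Now let $2\le T<d$, and suppose first that $v$ is generic. The steps generate $\mathfrak g/\mathfrak r$, but they lie in a maximal proper subalgebra $\mathfrak m$ of $\mathfrak g$. Thus $\mathfrak r\not\subset\mathfrak m$. Let $j$ be least such that $\mathfrak r_j\not\subset\mathfrak m$. By maximality, $\mathfrak g=\mathfrak m+\mathfrak r_j$.

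The proper subspace $(\mathfrak m\cap\mathfrak r_j)/\mathfrak r_{j-1}$ of $A_j$ is stable under both $\mathfrak m$ and $\mathfrak r_j$, so it is zero. Hence
$$\mathfrak g/\mathfrak r_{j-1}=(\mathfrak m/\mathfrak r_{j-1})\ltimes A_j,$$
and the projection to $A_j$ is a nonzero cocycle which vanishes on every step.

So for generic $v$, one of the finitely many evaluation maps $Z^1(\mathfrak g,A_j)\to A_j^T$ is not injective. This is a closed condition on $v$, so it holds for every $v$. If $c\ne0$ is in the kernel, then $x\mapsto(x,0)$ and $x\mapsto(x,c(x))$ are the required homomorphisms. ∎

**Proposition 8.** *If $b\ge3$ and $T\le2b-2$, then no $v\in\mathfrak g^T$ is identifying.*

*Proof.* Suppose $v$ is identifying. By appending zeros, assume $T=2b-2\ge4$. Project the steps to $V=\mathfrak g/[\mathfrak g,\mathfrak g]$. Every linear map $V\to\mathbb R^2$ defines a homomorphism.

We claim that for each interval $B$, one of the sets
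$$\{v_i:i\in B\},\qquad\{v_i:i\notin B\}\cup\{v_B\}$$
spans $V$. Otherwise, choose nonzero $f,h\in V^*$ vanishing on the first and second set respectively, and choose $g$ independent of $f$. The distinct maps $(f,g)$ and $(f,g+h)$ agree on the steps outside $B$. They send the steps in $B$ to vertical vectors with the same sum. So they give the same signature, a contradiction.

Since $b\ge3$, applying the claim to $B=\{1,2\}$ and to $B=[T-1]$ shows that
$$\{v_1+v_2,v_3,\dots,v_T\}\quad\text{and}\quad\{v_1,\dots,v_{T-1}\}\quad\text{both span }V.\tag{3}$$

Let $E$ be the space of pairs $(f,f')\in V^*\oplus V^*$ satisfying the entrywise equation
$$f(v_1+v_2,\,v_3,\dots,v_T)=f'(v_1,\dots,v_{T-2},\,v_{T-1}+v_T).\tag{4}$$
Then $\dim E\ge2b-(T-1)=3$. So $E$ contains a nonzero pair with $f(v_1)=f(v_2)=0$, and a nonzero pair with $f'(v_{T-1})=f'(v_T)=0$. Choose a plane in $E$ containing both pairs. Let $(f_1,f_1'),(f_2,f_2')$ be a basis of this plane, and put $F=(f_1,f_2)$ and $F'=(f_1',f_2')$.

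By construction, $Fv_1,Fv_2$ are dependent, and so are $F'v_{T-1},F'v_T$. Merging these entries and using (4) gives $S(Fv)=S(F'v)$. By (3), the projection $(f,f')\mapsto f'$ is injective on $E$, so $F'$ has rank two. Since $v$ is identifying, $F=F'$.

Equation (4) now gives $Fv_2=0$ and $Fv_2=Fv_3=\dots=Fv_{T-1}$. By (3), the rank of $F$ is at most one, a contradiction. ∎

### 3.2 Generic time series in Euclidean space

In this subsection, $V$ is a vector space of dimension $b\ge2$, and $T\ge2b-1$. A generic $v\in V^T$ spans $V$. We identify $f\in V^*$ with $(f(v_1),\dots,f(v_T))$, so that $V^*$ becomes a $b$-dimensional subspace $U\subset\mathbb R^T$. For $f,g\in\mathbb R^T$, we write $(f,g)$ for the planar word with entries $(f_i,g_i)$.

**Definition 9.** A semialgebraic family of $k$-dimensional subspaces of $\mathbb R^T$ is *thin* if its dimension is less than $k(T-1)/2$.

**Lemma 10.** *For generic $v$, the space $U$ contains no member of a given thin family.*

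*Proof.* The $b$-planes containing a fixed $k$-plane form a set which is empty or has codimension $k(T-b)\ge k(T-1)/2$ in the Grassmannian. The union over a thin family therefore has positive codimension. So does its preimage under the bundle map $v\mapsto U$. ∎

The *type* of a word, or of a pair of words, records which entries vanish and which are collinear. There are finitely many types, so we may treat them one at a time. We also use the following rule. If a linear group acts freely on a set of tuples and preserves the span of each tuple, then the dimension of the family of spans is at most the dimension of the set minus that of the group.

**Lemma 11.** *For generic $v$ and all independent $f,g\in U$, the word $(f,g)$ has at least two active lines.*

*Proof.* Consider planar words of a fixed type which occupy $n$ lines, at most one of them active. They are described by $n$ directions and at most $T$ scalars. The scalars satisfy at least $n-1$ linear equations in disjoint sets of variables. This leaves at most $T+1$ parameters. The group $GL_2(\mathbb R)$ acts freely on the independent pairs, so their spans form a family of dimension at most $T-3$. This family is thin. ∎

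In the next lemma, $g$ need not lie in $U$. This will be essential for nilpotent groups.

**Lemma 12.** *For generic $v$, there are no independent $f,h\in U$ and $g\in\mathbb R^T$ such that $(f,g)\approx(f,g+h)$.*

*Proof.* Suppose $(f,g)\approx(f,g+h)$, and let $J=\{i:f_i\ne0\}$. Form a directed multigraph whose vertices are the finite slopes that occur. Each $i\in J$ is an edge from $g_i/f_i$ to $(g_i+h_i)/f_i$. Let $\partial$ be the incidence matrix.

The balance equations say that $f|_J\in\ker\partial$. The vector $(h_i/f_i)_{i\in J}$ consists of differences of vertex values, so it lies in $\operatorname{im}\partial^\intercal$. The dimensions of these two spaces add up to $|J|$. The remaining entries of $h$ contribute $T-|J|$ parameters.

Thus, for each of the finitely many graphs, $(f,h)$ lies in a set of dimension at most $T$. This set is invariant under scaling $f$ and $h$ separately. The spans of its independent pairs form a family of dimension at most $T-2$, which is thin. ∎

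**Lemma 13.** *For generic $v$, there are no independent $f,g,g'\in U$ such that*

*(a) $(f,g)\approx(g',f)$, or*

*(b) $(f,g)\approx(cf,g')$ for some $c\notin\{0,1\}$.*

*Proof.* Consider all independent triples in $\mathbb R^T$ which satisfy (a) or (b), and for which $(f,g)$ has at least two active lines. By Lemma 11, it is enough to exclude these. We divide them into finitely many classes. In each class, we show that either the lines $\mathbb Rf$ or the spaces $\operatorname{span}(f,g,g')$ form a thin family.

Fix the type and the set $J=\{i:f_i\ne0\}$, and let $m=T-|J|$. For a line $\Lambda$, let $P_\Lambda$ be the sum of $f_i$ over those $i\in J$ for which the $i$th entry of the first word lies on $\Lambda$. Define $Q_\Lambda$ in the same way, using the lines of the second word. These are linear forms in $f|_J$.

The entries indexed by $J$ are determined by $f$, their lines, and $c$ if present. The other entries are given by the $2m$ numbers $g_i,g_i'$ with $i\notin J$. If $m>0$, balance on the vertical axis imposes a nontrivial linear equation on these numbers. So they contribute at most $2m-\epsilon$ parameters, where $\epsilon=\min\{m,1\}$.

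*Case (a).* On an occupied line of slope $a\notin\{0,\infty\}$, balance reads $aP_\Lambda=Q_\Lambda$. Call such a line *free* if $P_\Lambda=Q_\Lambda=0$. Otherwise its slope is determined by $f$. Fix which lines are axes and which are free. Let $n$ be the number of free lines, and let $e$ be the rank of the equations $P_\Lambda=Q_\Lambda=0$ for these lines.

Suppose the first word occupies $n_1$ free lines and the second occupies $n_2$. The forms $P_\Lambda$ have disjoint supports, and so do the forms $Q_\Lambda$. Hence $n_1,n_2\le e$, and
$$n\le n_1+n_2\le2e.$$
The class is invariant under common scaling. Put $\eta=0$.

*Case (b).* Let $n$ be the number of occupied nonvertical lines. On each of them, balance reads $P_\Lambda=cQ_\Lambda$. Fix the rank $e$ of this system.

Form the graph on these lines in which edge $i\in J$ runs from the line of the $i$th entry of the first word to that of the second. A linear relation among the equations is a function $y$ on the vertices with $y_{\rm tail}=c\,y_{\rm head}$ along each edge. On a connected component, such functions form a space of dimension at most one. This space is zero if the component has only one vertex, because $c\ne1$.

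So a component with $k$ vertices contributes at least $\max\{k-1,1\}$ to $e$. Hence $n\le2e$, and equality requires every component to have two vertices. The class is invariant under the three-dimensional group of linear maps of the plane which preserve the vertical axis. Put $\eta=1$, to account for the parameter $c$.

*The count.* In both cases, put $p=m+e$ and $\theta=2e-n+\epsilon\ge0$. The vectors $f$ depend on at most $T-p+\eta$ parameters. The triples depend on at most
$$(T-p+\eta)+n+2m-\epsilon=T+p+\eta-\theta$$
parameters, and a group of dimension $1+2\eta$ acts freely on them. Therefore
$$\dim\{\mathbb Rf\}\le T-1-p+\eta,\qquad \dim\{\operatorname{span}(f,g,g')\}\le T-1+p-\eta-\theta.$$

If neither family is thin, the left sides are at least $(T-1)/2$ and $3(T-1)/2$. The right sides add up to $2(T-1)-\theta$. This forces $\theta=0$ and equality throughout, so
$$m=0,\qquad n=2e,\qquad e=\tfrac{T-1}{2}+\eta.$$

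In case (a), this gives $n_1=(T-1)/2$. Each of these $n_1$ lines is inactive and contains at least two entries of $(f,g)$. At most one entry remains, so there cannot be two active lines.

In case (b), the graph has $(T+1)/2$ components, each with two vertices. If a component had a single edge $i$, the equation at its tail would give $f_i=0$. So the graph has at least $T+1$ edges, which is impossible. ∎

**Proposition 14.** *For generic $v\in V^T$, the following holds. If $L,L'$ are linear maps from $V$ to a vector space, $\operatorname{rank}L\ge2$, and $S(Lv)=S(L'v)$, then $L=L'$.*

*Proof.* Suppose $L\ne L'$. After composing with a generic map to the plane, we may assume $L=(f,g)$ and $L'=(f',g')$, where $f,g$ are independent. The words $w=Lv$ and $w'=L'v$ are balanced. By Lemma 11, both have at least two active lines, so $f',g'$ are also independent. Let $k=\dim\operatorname{span}(f,g,f',g')$.

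If $k=2$, then $w'=Cw$ for an invertible matrix $C$. The reduced word $u$ of $w$ spans the plane, and $Cu$ is the reduced word of $w'$. By Theorem 5, $Cu=u$. So $C$ is the identity, a contradiction.

If $k=3$, then $\alpha L=\alpha'L'$ for some nonzero covectors $\alpha,\alpha'$ on the plane. We change coordinates in the plane. The case $\alpha=\alpha'$ is then excluded by Lemma 12. The case of independent covectors is excluded by Lemma 13(a), and the case of distinct proportional covectors by Lemma 13(b).

Finally, let $k=4$. Balanced pairs of a fixed type which occupy $n$ lines are described by $n$ directions and at most $2T$ scalars. The scalars satisfy $n$ linear equations in disjoint sets of variables. After dividing by $GL_2(\mathbb R)$, the spans form a family of dimension at most $2T-4$. This family is thin, so Lemma 10 excludes it. ∎

### 3.3 Generic time series on $G$

Consider the characters $\mathfrak g\to\mathbb C$ of the one-dimensional composition factors of the adjoint module $\mathfrak g_{\mathbb C}$. Let $\Xi\subset\mathfrak g^*$ be the finite set of their nonzero real and imaginary parts. Let $V=\mathfrak g/[\mathfrak g,\mathfrak g]$.

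*Proof of Theorem 2.* Propositions 7 and 8 give the lower bound. Let $T\ge\tau$, and note that $\tau\ge2$. A generic $v\in\mathfrak g^T$ has the following properties.

1. The steps generate $\mathfrak g$.
2. Any two consecutive steps generate $\mathfrak g/\mathfrak r$.
3. The numbers $\xi(v_B)$, indexed by $\xi\in\Xi$ and nonempty intervals $B$, are nonzero and pairwise distinct.
4. If $b=2$, any two consecutive steps span $V$. If $b\ge3$, the image of $v$ in $V^T$ satisfies Lemma 12 and Proposition 14.

Suppose $S(Fv)=S(F'v)$ and $\operatorname{rank}F\ge2$. Let $\mathfrak q=F(\mathfrak g)$ and $\mathfrak q'=F'(\mathfrak g)$. The common reduced word $u$ has its entries in $\mathfrak q\cap\mathfrak q'$.

Every reduction move shortens a word. So if either $Fv$ or $F'v$ is already reduced, then $Fv=F'v$, and $F=F'$ by property 1.

*Case 1: one image is not solvable.* This image has a nonzero semisimple quotient. By property 2, the images of any two consecutive steps generate that quotient, so they are independent. The corresponding word is therefore reduced.

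*Case 2: both images are solvable, and one is not nilpotent.* The argument is symmetric, so suppose $\mathfrak q$ is not nilpotent. By the theorems of Lie and Engel, $\mathfrak q_{\mathbb C}$ has a one-dimensional composition factor with a nonzero character. Let $\phi\in\mathfrak q^*$ be a nonzero real or imaginary part of this character. Then $\xi=\phi F$ lies in $\Xi$.

By property 3, no $Fv_B$ vanishes, so the reduction of $Fv$ only merges entries. Thus $u=(Fv_{B_1},\dots,Fv_{B_k})$, where the intervals $B_j$ partition $[T]$ and the entries within each interval are collinear. In particular, $u$ generates $\mathfrak q$, and so $\mathfrak q\subset\mathfrak q'$.

Hence $\mathfrak q'$ is not nilpotent either. The same argument gives $\mathfrak q'=\mathfrak q$ and $u=(F'v_{B'_1},\dots,F'v_{B'_k})$. Now $\xi'=\phi F'$ lies in $\Xi$, and $\xi(v_{B_j})=\xi'(v_{B'_j})$. Property 3 gives $\xi=\xi'$ and $B_j=B_j'$. For $i\in B_j$, collinearity gives
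$$Fv_i=\frac{\xi(v_i)}{\xi(v_{B_j})}\,u_j=F'v_i.$$
Thus $F=F'$.

*Case 3: both images are nilpotent.* Let $\pi$ be the projection of $\mathfrak q$ to its abelianization. Since $\dim\mathfrak q\ge2$, the map $\pi F$ has rank at least two. It factors through $V$, so $b\ge2$. If $b=2$, then $Fv$ is reduced by property 4. Assume $b\ge3$.

Let $\Pi$ be a linear projection of $\mathfrak q/[\mathfrak q,\mathfrak q]$ onto the span of $\pi u$. Then
$$S(\Pi\pi Fv)=S(\pi u)=S(\pi Fv).$$
Proposition 14 gives $\Pi\pi F=\pi F$, so $\pi u$ spans the abelianization. Thus $u$ generates $\mathfrak q$, and $\mathfrak q\subset\mathfrak q'$. By symmetry, $\mathfrak q=\mathfrak q'$. A second application of Proposition 14 gives $\pi F=\pi F'$.

Suppose $F\ne F'$. Let $\mathfrak q=\mathfrak q^1\supset\mathfrak q^2\supset\cdots$ be the lower central series, and let $k$ be maximal such that $F'-F$ takes values in $\mathfrak q^k$. Then
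$$(F'-F)[x,y]=[F'x-Fx,F'y]+[Fx,F'y-Fy]\in\mathfrak q^{k+1}.$$
Choose $\zeta\in\mathfrak q^*$ which vanishes on $\mathfrak q^{k+1}$ and for which $h=\zeta(F'-F)$ is nonzero. The display shows that $h\in V^*$.

Since $\pi F$ has rank at least two, there is a covector $\phi$ such that $f=\phi\pi F=\phi\pi F'$ and $h$ are independent. Put $g_i=\zeta(Fv_i)$. Applying $(\phi\pi,\zeta)$ to both words gives $(f,g)\approx(f,g+h)$. This contradicts Lemma 12. ∎

## 4. The truncation level

We now turn to truncated signatures, where Theorem 5 is no longer available. The lower bound is a dimension count. For the upper bounds, we show that the time series which confuse a fixed pair of maps form a set of large codimension.

### 4.1 A lower bound from cocycles

**Proposition 15.** *If a path $\gamma$ is identifying at level $M$, then $z_A\le\dim\mathcal L_M(\mathbb R^{r_A})$ for every $A$. Consequently, $M\ge\mu-4$.*

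*Proof.* We may assume $z_A>r_A$, since otherwise the inequality is immediate. By (1), the map $F\mapsto\log S_M(F\gamma)$ is polynomial. It is injective on homomorphisms of rank at least two. So it suffices to find a family of such homomorphisms, of dimension at least $z_A$, into a fixed Lie algebra of dimension $r_A$.

If $A$ is trivial, then $z_A=b$ and $r_A=2$. We take the surjections $\mathfrak g/[\mathfrak g,\mathfrak g]\to\mathbb R^2$.

Otherwise, take the maps $x\mapsto(\rho_A(x),c(x))$ into $\rho_A(\mathfrak g)\ltimes A$, where $c\in Z^1(\mathfrak g,A)$. Such a map has rank below two only if $\rho_A$ has rank one and $c$ vanishes on $\ker\rho_A$. These cocycles lie in a subspace of dimension at most $\dim A<z_A$, which we remove.

Finally, (2) gives $z_A\le3r_A^M/M\le r_A^{M+4}/(M+4)$ for all $A$. Hence $\mu\le M+4$. ∎

### 4.2 Separating one pair of maps

Let $L,L':W\to\mathbb R^r$ be linear. They induce Lie algebra homomorphisms $L_*,L'_*$ on $\mathcal L=\mathcal L_M(W)$, which agree on a subalgebra $\mathfrak e$. We have
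$$S_M(Lv)=S_M(L'v)\iff S_M(v)\in\exp\mathfrak e.\tag{5}$$

**Lemma 16.** *Let $r\ge2$ and $M\ge3$. If $L$ is surjective and $L'\ne L$, then $\operatorname{codim}\mathfrak e\ge\ell_{M-1}(r)$.*

*Proof.* Let $\rho_m$ be the rank of $L_*-L_*'$ in degree $m$, and let $K$ be its kernel in degree $M-1$. Since $L_*$ is surjective, $\dim L_*K\ge\ell_{M-1}(r)-\rho_{M-1}$. Choose $x\in W$ such that $u=Lx-L'x\ne0$. For $y\in K$,
$$(L_*-L_*')[x,y]=[u,L_*y].$$
A tensor of degree $M-1$ which commutes with $u$ is a multiple of $u^{\otimes(M-1)}$. This power is not a Lie element, because $M-1\ge2$. So $\operatorname{ad}u$ is injective on $L_*K$, and $\rho_{M-1}+\rho_M\ge\ell_{M-1}(r)$. ∎

For a word $v$ in $W$, let $D(v)\subset\mathcal L$ be the image of the differential $(dS_M)_v\,S_M(v)^{-1}$. For a concatenation of words, the product rule gives
$$D(vu)=D(v)+\operatorname{Ad}_{S_M(v)}D(u).\tag{6}$$
Put $E_x=e^{\operatorname{ad}x}$ for $x\in W$. Let $\mathcal P_j=\sum_{u\in W^j}D(u)$, with $\mathcal P_0=0$. By (6),
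$$E_x\mathcal P_j\subset\mathcal P_{j+1}\quad(j\ge0),\qquad \mathcal P_{j+1}=\sum_{x\in W}E_x\mathcal P_j\quad(j\ge1).\tag{7}$$
We have $W=D(0)\subset\mathcal P_1$, and differentiating (7) gives $[W,\mathcal P_j]\subset\mathcal P_{j+1}$. Hence $\mathcal P_M=\mathcal L$.

A single generic step need not increase the rank of the differential. We therefore introduce a potential which measures progress towards the next increase. For a subspace $K\subset\mathcal L$, define
$$n_j(K)=\dim\,(K+\mathcal P_j)/K,\qquad\psi(K)=\max_{0\le j\le M}\big(j-2n_j(K)\big).$$
Note that $0\le\psi(K)\le M$.

**Lemma 17.** *Let $K^x=E_{-x}(K+D(x))$ and $\delta=\dim K^x-\dim K$. For every $x\in W$,*
$$\psi(K^x)\le\psi(K)+3\delta+1.$$
*If $\operatorname{codim}K>M/2$, then for generic $x$,*
$$\psi(K^x)\le\psi(K)+3\delta-1.\tag{8}$$

*Proof.* Write $n_j=n_j(K)$. Put $m_j=\dim\,(K+E_x\mathcal P_j)/K$ and $\psi'=\max_j(j-2m_j)$. The space $E_{-x}K$ has codimension $\delta$ in $K^x$, so $n_j(K^x)\ge m_j-\delta$. Thus
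$$\psi(K^x)\le\psi'+2\delta.$$
By (7), $\mathcal P_{j-1}\subset E_x\mathcal P_j$. So $m_j\ge n_{j-1}$ and $\psi'\le\psi(K)+1$. This proves the first inequality.

For generic $x$, we have $m_j\ge n_j$ for all $j$, because equality holds at $x=0$.

Suppose $\psi(K)=0$. Then $\psi'=0$ for generic $x$. Also $n_1\ge1$, so $D(x)\not\subset K$ for generic $x$. Thus $\delta\ge1$, and (8) follows.

Suppose $\psi(K)\ge1$, and let $j$ be any index attaining the maximum. Then $j\ge1$, and $j<M$ by the assumption on the codimension. Comparison with $j-1$ and $j+1$ gives $n_{j-1}=n_j<n_{j+1}$. Hence
$$K+E_x\mathcal P_j\supset K+\mathcal P_{j-1}=K+\mathcal P_j.$$
Since $n_j<n_{j+1}$, equation (7) shows that this inclusion is strict for some $x$, and therefore for generic $x$. So $m_j>n_j$ at every maximizing index. This gives $\psi'\le\psi(K)-1$, and (8) follows. ∎

**Proposition 18.** *Let $\kappa\ge1$ be an integer, and let $\mathfrak e\subset\mathcal L_M(W)$ be a subalgebra of codimension at least $\kappa+M/2$. If $T\ge5\kappa+M$, then*
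$$Z=\{v\in W^T:S_M(v)\in\exp\mathfrak e\}$$
*has codimension at least $\kappa$.*

*Proof.* Let $s(v)=\dim\,(\mathfrak e+D(v))/\mathfrak e$. At a point of $Z$, this is the rank of the map $W^T\to\exp\mathcal L/\exp\mathfrak e$ induced by $S_M$. So near any of its points with $s(v)\ge\kappa$, the set $Z$ lies in a submanifold of codimension $\kappa$. It remains to show that $\{v:s(v)<\kappa\}$ has codimension at least $\kappa$.

For $v$ in this set, define
$$K_t=\operatorname{Ad}_{S_M(v_1,\dots,v_t)}^{-1}\big(\mathfrak e+D(v_1,\dots,v_t)\big).$$
Then $K_0=\mathfrak e$, and $K_t=K_{t-1}^{v_t}$ by (6). The increments in dimension add up to $s(v)$, so each $K_t$ has codimension greater than $M/2$.

Call $t$ *exceptional* if (8) fails at step $t$, and let $q$ be the number of exceptional indices. Summing the inequalities of Lemma 17 gives
$$-M\le\psi(K_T)-\psi(K_0)\le3s(v)+q-(T-q).$$
Hence $2q\ge T-M-3\kappa\ge2\kappa$.

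Fix a set of $\kappa$ indices. The words with $s(v)<\kappa$ for which all of these indices are exceptional form a semialgebraic set. At each such index $t$, the earlier steps confine $v_t$ to a proper algebraic subset of $W$, by Lemma 17. Counting dimensions one step at a time shows that this set has codimension at least $\kappa$. There are finitely many sets of indices, so the proof is complete. ∎

### 4.3 Separating all homomorphisms

We now let the pair of maps vary. Suppose a semialgebraic family of pairs has dimension less than $\kappa$, and each pair is confused only by a set of words of codimension at least $\kappa$. The union of these sets has positive codimension, so a generic word separates every pair in the family.

*Proof of Theorem 4.* Let $M_d$ be the least $M\ge3$ such that $\ell_{M-1}(2)\ge4d+M/2$. By (2), $M_d=\log_2d+\log_2\log_2d+O(1)$. Let $W\subset\mathfrak g$ be a generating subspace of dimension $d$.

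Suppose $F\ne F'$ and $\operatorname{rank}F\ge2$. Since $W$ generates, the restrictions to $W$ are distinct, and $F|_W$ has rank at least two. Composing with a generic map to the plane gives distinct maps $L,L':W\to\mathbb R^2$ with $L$ surjective.

Scaling both maps by the same nonzero number does not affect (5). Up to this scaling, such pairs form a family of dimension $4d-1$. Apply Lemma 16 and Proposition 18 with $\kappa=4d$. A generic $v\in W^{20d+M_d}$ separates all of these pairs at level $M_d$. ∎

For Theorem 3, we need a count which uses the bracket. Let $\mathcal A_r$ be the semialgebraic set of linear maps $\mathfrak g\to\mathbb R^r$ whose kernel is an ideal.

**Lemma 19.** *For $r\ge2$, we have $\dim\mathcal A_r\le r^{\mu+1}/\mu+r^3/2-1$.*

*Proof.* Let $\mathfrak q$ be a Lie algebra of dimension at most $r$. We show by induction on $\dim\mathfrak q$ that the surjective homomorphisms $\mathfrak g\to\mathfrak q$ form a set of dimension at most $(r^\mu/\mu)\dim\mathfrak q$.

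If $\mathfrak q$ is semisimple or zero, there are finitely many possible kernels, and $\dim\operatorname{Aut}\mathfrak q=\dim\mathfrak q$. This gives the bound.

Otherwise, let $\mathfrak a$ be a minimal ideal of $\mathfrak q$ contained in its radical. It is abelian. A surjection maps $\mathfrak r$ onto the radical of $\mathfrak q$, so it makes $\mathfrak a$ into a $\mathfrak g$-module isomorphic to some $A=A_j$. Since $\mathfrak a$ acts trivially on itself, $r_A\le r$. Two surjections which agree modulo $\mathfrak a$ differ by a cocycle with values in this module. So reduction modulo $\mathfrak a$ has fibres of dimension at most $z_A\le r^\mu/\mu$, which completes the induction.

An element of $\mathcal A_r$ is specified by its image, a Lie bracket on that image, and a surjective homomorphism. The first two require at most $r^2/4+r^2(r-1)/2\le r^3/2-1$ parameters. ∎

*Proof of Theorem 3.* The lower bound is Proposition 15. For the upper bound, let $M=\mu+9$.

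Suppose $F\ne F'$, and let $r\in\{2,\dots,N\}$ be the larger of their ranks. After exchanging the maps if necessary, $F$ has rank $r$. A generic linear map $\Pi$ from the target Lie algebra to $\mathbb R^r$ is injective on both images and satisfies $\Pi F\ne\Pi F'$. Then $\Pi F,\Pi F'\in\mathcal A_r$, and $\Pi F$ is surjective. It suffices to separate all such pairs for each $r$.

Put $\kappa=2\dim\mathcal A_r+1$ and $X=r^{\mu+1}/\mu$. We have $X\ge r^2\ge4$ and $X\ge\mu$, so $M/2\le2X$. Lemma 19 gives $\kappa\le(r+2)X$. By (2),
$$\ell_{M-1}(r)\ge\frac{r^{\mu+8}}{2(\mu+8)}\ge\frac{r^7}{18}X\ge(r+4)X\ge\kappa+\frac M2.$$
Lemma 16 and Proposition 18 now apply with $W=\mathfrak g$, provided $T\ge5\kappa+M$. There are finitely many values of $r$, so a generic time series with sufficiently many steps is identifying at level $M$. ∎

## 5. Conclusion

For a simply connected Lie group of dimension at least two, one time series can identify every homomorphism of rank at least two through its signature. We have found the exact number of steps that this requires, and the required truncation level up to an additive constant. The number of steps depends only on the number of generators and the abelianization. The level depends on cocycles with values in the composition factors of the radical.

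Two questions remain open.

1. Theorem 4 uses a constant multiple of the least number of steps. Does a generic time series with exactly $\tau$ steps already succeed at level $O(\log d)$ in every such group?
2. Our proofs establish uniqueness from exact signatures. Can $F$ be computed efficiently at these thresholds, and how does the error depend on noise in the signature?
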